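# Whittle's Conjecture Holds for Almost All Large Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Whittle index policy is defined only for indexable arms, and the classical proof of its asymptotic optimality also needs a global attractor. Numerical studies have long suggested that both conditions rarely fail. We prove this for discrete-time bandits. Among all arms with $S$ states and rewards in $[0,1]$, those that violate either condition, for any activation budget, form a fraction $e^{-\Theta(S)}$ of the volume. Outside an exponentially small set, the optimality gap per arm with $N$ arms is at most $C/\sqrt N$, where $C$ is independent of $S$ and of the budget. We also find a sharp threshold for sparse arms, in which each state-action pair has $d$ random successors. If $d\ge(1+\varepsilon)\log_4S$, both conditions and the gap bound hold with high probability. If $\varepsilon\log_4S\le d\le(1-\varepsilon)\log_4S$, the arm is non-indexable with high probability. The proofs adapt a perturbation argument that Charles-Rebuffé, Gast and Gaujal introduced to learn Whittle indices.

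## 1 Introduction

In a restless bandit, a controller runs $N$ two-action Markov decision processes, called arms, and activates a prescribed number of them at each step. Whittle [2] proposed to rank the states by an index, and conjectured that activating the highest-ranked arms becomes optimal as $N$ grows.

This can fail in two ways. The index exists only if the arm is *indexable*. Moreover, Weber and Weiss [3] proved the conjecture when the mean-field dynamics has a *global attractor*, and found an indexable counterexample without one. On numerical evidence, they suggested that such counterexamples are extremely rare. Whether a typical arm satisfies the two conditions has since been examined several times, to our knowledge only by simulation. This paper gives a proof.

Our starting point is the work of Charles-Rebuffé, Gast and Gaujal [1] on learning indices. An empirical estimate of an indexable arm may be non-indexable, so they study its optimal activation advantage, which exists in either case and is stable under perturbation. To show that an estimate is indexable, they first use this stability to confine its optimal policies, and then examine the slopes of the advantage under those policies only.

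We regard a random arm as a very noisy estimate of the *memoryless arm*, whose next state is always uniform. The theorems of [1] do not apply directly. In their metric the estimation error is of order one, while the gaps between indices tend to zero. Their two-step method nevertheless works if the error is measured in operator norm, and it also yields the global attractor.

**Related work.** Niño-Mora [4] sampled dense random arms. As summarized in [5, §6.2], the frequency of non-indexable ones is about $10^{-S}$ for $3\le S\le7$. Gast, Gaujal and Khun [5] ask how likely a random arm is to be indexable, and observe that banded arms often are not. Gast, Gaujal and Yan [6, §4.1] test the hypotheses of asymptotic optimality on random instances. Hong, Xie, Chen and Wang [7] find that unstable fixed points are common when transitions are sparse.

Sufficient conditions for indexability appear in [9, 10]. The slope that we bound is, up to sign, the marginal workload of [9]. Verloop [8] points out the lack of general sufficient conditions for a global attractor. Policies that avoid this hypothesis exist [7], but their guarantees do not concern the index policy.

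We borrow several tools. Theorem 3 is a small-gain argument in the sense of Zames [11]. Leave-one-out analysis is used for MDPs in [12] and for eigenvectors in [13]. That dense random Markov matrices are spectrally close to rank one is known [14]. The path count behind the constant $4$ is due to Gnedenko and Korolyuk [15].

**Contributions.** First, we give one single-arm condition that implies indexability, a global attractor for every budget, and an explicit optimality gap (Theorem 3). Second, we show that these conclusions fail for a uniformly random arm with probability $e^{-\Theta(S)}$ (Theorem 4). Third, we locate the threshold for sparse arms at $d=\log_4S$ (Theorem 6).

**Roadmap.** Section 2 defines the models. Section 3 confines the optimal policies of arms near the memoryless arm, and Section 4 proves the single-arm condition. Sections 5 and 6 treat dense and sparse arms. The longer probabilistic proofs are in the appendices.

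## 2 Definition of regular arms and random arms

For $f\in\mathbb R^S$, let $\bar f$ be its mean, $\mathrm{sp}(f)=\max f-\min f$, and $\langle f\rangle=\|f\|_2/\sqrt S$. For a matrix, $\|\cdot\|$ is the Euclidean operator norm. Inequalities, maxima and absolute values of vectors are entrywise, and scalars stand for constant vectors.

### 2.1 Arms and activation advantage

An arm $\mathcal M$ has states $1,\dots,S$, transition matrices $P^0,P^1$ and rewards $r^0,r^1\in[0,1]^S$. Action $1$ is active. We write $P^a_s$ for row $s$ of $P^a$, and set
$$\Delta=P^1-P^0,\qquad \gamma=r^1-r^0 .$$
A policy is a vector $\pi\in[0,1]^S$ of activation probabilities. Its matrix $P^\pi$ has rows $\pi_sP^1_s+(1-\pi_s)P^0_s$. The arm is unichain if every $P^\pi$ has a single recurrent class.

For a unichain arm and a penalty $\lambda\in\mathbb R$, the equation
$$g+v=\max_{a\in\{0,1\}}\{r^a-\lambda a+P^av\}\tag{1}$$
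determines the optimal gain $g$, and the bias $v=v(\lambda)$ up to a constant [5, 18]. The *optimal activation advantage* is
$$\alpha(\lambda)=\gamma-\lambda+\Delta v(\lambda).$$
A policy is *Bellman optimal* (BO) at $\lambda$ if $\pi_s=1$ wherever $\alpha_s(\lambda)>0$ and $\pi_s=0$ wherever $\alpha_s(\lambda)<0$. The real line is covered by finitely many closed intervals, on each of which one deterministic policy is BO [1, 5].

The arm is *indexable* if $\pi'\le\pi$ whenever $\pi$ is BO at $\lambda$ and $\pi'$ is BO at $\lambda'>\lambda$. In that case the unique root of $\alpha_s$ is the *Whittle index* of $s$.

### 2.2 The N-arm model

Consider $N$ copies of $\mathcal M$, of which exactly $\theta N$ are activated at each step. Given the actions, they move independently. The index policy activates arms by decreasing index, breaking ties by a fixed order on the states. Let $V_N^W(\theta)$ be its long-run average reward per arm and $V_N^*(\theta)$ the optimal one, from any initial state.

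For a probability row vector $m$, let $y(m)\le m$ be obtained by taking mass $\theta$ from $m$ in priority order. The mean-field map is
$$\Phi(m)=y(m)P^1+(m-y(m))P^0 .$$

**Definition 1.** An arm is *$C$-regular* if it is unichain and indexable and, for every $\theta\in(0,1)$:

- (a) $\Phi$ has a fixed point $m^*$, and $\sup_m\|\Phi^t(m)-m^*\|_1\to0$ exponentially fast in $t$;
- (b) $V^*_N(\theta)-V_N^W(\theta)\le C/\sqrt N$ whenever $\theta N$ is an integer.

Property (a) implies the uniform global attractor hypothesis of [6]. Property (b) is Whittle's conjecture with a rate.

### 2.3 Two models of random arms

In both models the $2S$ rewards are independent, uniform on $[0,1]$, and independent of the transitions.

**Dense model.** Let $P^a_{sx}=W^a_{sx}/\sum_{x'}W^a_{sx'}$, where the weights are independent copies of a positive variable $W$. We assume $\mathbb EW=1$ and $\mathbb Ee^{\zeta W}<\infty$ for some $\zeta>0$. When $W$ is exponential, this is the normalized Lebesgue measure on the set of all arms.

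**Sparse model.** Each pair $(s,a)$ independently draws $d$ *successors*, uniformly and with replacement, and $P^a_s$ is their empirical distribution. This is exactly the empirical estimate of the memoryless arm from $d$ samples per pair.

We write "w.h.p." for "with probability tending to $1$ as $S\to\infty$".

## 3 Geometry near the memoryless arm

Let $J$ be the matrix with all entries $1/S$, and define
$$E^a=P^a-J,\qquad E^\pi=P^\pi-J,\qquad \rho=\|E^0\|+\|E^1\| .$$
The matrices $E^a$, $E^\pi$ and $\Delta$ annihilate constants and have norm at most $\rho$.

Put $\lambda^-=\max(0,-\lambda)$. Since $g\in[\lambda^-,\lambda^-+1]$, we can normalize the bias by $\bar v=g-\lambda^-\in[0,1]$. Equation (1) then reads $v=T_\lambda v$, where
$$T_\lambda w=\max_a\{r^a-\lambda a+E^aw\}-\lambda^- .$$
Note that $T_\lambda0\in[0,1]^S$.

**Lemma 1.** *Assume $\rho\le1/4$.*

1. *For every policy, $(P^\pi)^jf-(E^\pi)^jf$ is constant, $\|(P^\pi)^j\|\le2$, and $\mathrm{sp}((P^\pi)^jf)\le2\rho^j\|f\|_2$. In particular, the arm is unichain.*
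2. *For every $w$, $\|v(\lambda)-w\|_2\le\frac43\|T_\lambda w-w\|_2$. In particular, $\langle v(\lambda)\rangle\le4/3$.*
3. *Both $\|v(\lambda)-v(\mu)\|_2$ and $\|\alpha(\lambda)-\alpha(\mu)\|_2$ are at most $2\sqrt S\,|\lambda-\mu|$.*

*Proof.* By induction, $(P^\pi)^j=(E^\pi)^j+\sum_{i<j}J(E^\pi)^i$, which gives the first claim.

Next, $|T_\lambda w-T_\lambda w'|\le\sum_a|E^a(w-w')|$. Thus $T_\lambda$ is a Euclidean contraction of modulus $\rho$, which gives the second claim.

For the third, take $w=v(\mu)$ and use $\|T_\lambda w-T_\mu w\|_\infty\le|\lambda-\mu|$. ∎

The myopic policy $\chi_\mu=\mathbf 1\{\gamma>\mu\}$ is BO at $\mu$ for the memoryless arm. The next lemma confines the BO policies of $\mathcal M$ near it, without assuming indexability. For $u>0$, set
$$F_{\mu,u}=\mathbf 1\{|\gamma-\mu|\le2u\}+\min\{1,|\Delta v(\mu)|/u\}.$$
Let $\mathcal R_u$ be the event that every interval of length $4u$ contains at most $6uS$ of the $\gamma_s$. The density of $\gamma_s$ is $(1-|x|)^+\le1$. The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that the empirical distribution function is uniformly within $u$ of the true one with probability at least $1-2e^{-2Su^2}$. Hence $\mathbb P(\mathcal R_u)\ge1-2e^{-2Su^2}$.

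**Lemma 2.** *Assume $\rho\le1/4$. If $\pi$ is BO at $\lambda$ and $\|\alpha(\lambda)-\alpha(\mu)\|_\infty\le u$, then $|\pi-\chi_\mu|\le F_{\mu,u}$. On $\mathcal R_u$, we have $\langle F_{\mu,u}\rangle\le\sqrt{6u}+2\rho/u$.*

*Proof.* At a state $s$ where $F_{\mu,u}<1$, we have $|\gamma_s-\mu|>2u$ and $|\alpha_s(\lambda)-(\gamma_s-\mu)|<2u$. So $\pi$ and $\chi_\mu$ agree at $s$. The second claim follows from $\langle\Delta v\rangle\le2\rho$. ∎

## 4 A small-gain condition for regularity

For a policy $\pi$, define
$$\kappa(\pi)=\max_s\sum_{j\ge0}\big|\Delta_s(P^\pi)^j\pi\big|,\qquad H(\pi)=\sum_{j\ge0}\mathrm{sp}\big((P^\pi)^j\pi\big).$$
The term $\Delta_s(P^\pi)^j\pi$ is the effect of activating now, in state $s$, on the probability of being active $j+1$ steps later.

Let $\kappa$ and $H$ be the suprema of these quantities over all policies that are BO at some penalty. Let $B$ be the supremum of $\mathrm{sp}(v(\lambda))$ over the penalties at which some $\alpha_s$ vanishes.

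**Theorem 3.** *If $\rho\le1/4$ and $\kappa<1$, then every slope of every $\alpha_s$ lies in $[-1-\kappa,-1+\kappa]$, and the arm is $C$-regular with*
$$C=\frac{(1+B)\sqrt H}{1-\kappa}.$$

*Proof.* **Indexability.** On an interval where a deterministic policy $\pi$ with reward vector $r^\pi$ is BO, we have $v(\lambda)=\sum_j(E^\pi)^j(r^\pi-\lambda\pi-\lambda^-)$. The slope of $\alpha_s$ is therefore
$$-1-\sum_{j\ge0}\Delta_s(P^\pi)^j\pi .\tag{2}$$
So each $\alpha_s$ is strictly decreasing, and the arm is indexable.

**A reference policy.** Fix $\theta$. Move from the policy $0$ to the policy $1$ by raising the coordinates one at a time, in priority order. Each policy on this path is BO at the index of the state being raised. Its stationary activation probability varies continuously from $0$ to $1$.

Choose $\pi$ on the path whose stationary law $m^*$ satisfies $m^*\pi=\theta$. Let $s^*$ be the state being raised and $\lambda$ its index. Write $P=P^\pi$ and $z(m)_s=y(m)_s-m_s\pi_s$.

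The entries of $z(m)$ all have the same sign:

- If some state before $s^*$ is not fully activated, then $z(m)\le0$.
- If some mass after $s^*$ is activated, then $z(m)\ge0$.
- Otherwise, $z(m)$ is supported on $s^*$.

Their sum is $\theta-m\pi$, so
$$\Phi(m)=mP+z(m)\Delta,\qquad \|z(m)\|_1=|(m-m^*)\pi| .\tag{3}$$
In particular, $\Phi(m^*)=m^*$.

**The feedback inequality.** Let $m_t$ be the empirical distribution of the $N$ arms under the index policy. Put $\xi_t=m_t-\Phi(m_{t-1})$ and $x_t=(m_t-m^*)\pi$. Iterating (3) gives
$$m_t-m^*=(m_0-m^*)P^t+\sum_{\ell<t}z(m_\ell)\Delta P^{t-1-\ell}+\sum_{\ell=1}^t\xi_\ell P^{t-\ell}.\tag{4}$$
Multiply by $\pi$, take absolute values, and sum over $t<n$. By (3), the middle term contributes at most $\kappa\sum_{\ell<n}|x_\ell|$. Thus
$$(1-\kappa)\sum_{t<n}|x_t|\le\frac H2\|m_0-m^*\|_1+\sum_{t<n}\Big|\sum_{\ell=1}^t\xi_\ell P^{t-\ell}\pi\Big|.\tag{5}$$

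**Global attractor.** A trajectory of $\Phi$ satisfies (4) and (5) with $\xi=0$. A row vector $w$ of sum zero satisfies $wP^t=w(E^\pi)^t$, so $\sum_t\|wP^t\|_1\le2\sqrt S\|w\|_1$. Together these give a finite $A>1$ such that
$$\sum_{t\ge0}\|m_t-m^*\|_1\le A\|m_0-m^*\|_1\quad\text{for every }m_0.$$
Applied from time $t$, this shows that the tail of the series shrinks by a factor $1-1/A$ at each step. This proves (a).

**Optimality gap.** The variables $\xi_\ell P^{t-\ell}\pi$ are martingale differences in $\ell$, with conditional variances at most $\mathrm{sp}(P^{t-\ell}\pi)^2/(4N)$. These spans are at most $1$, so (5) gives
$$\limsup_n\frac1n\sum_{t<n}\mathbb E|x_t|\le\frac{\sqrt H}{2(1-\kappa)\sqrt N}.\tag{6}$$
By (1),
$$r^a_s=g+\lambda a+v_s-P^a_sv-\mathrm{loss}(s,a),$$
where the loss is $|\alpha_s(\lambda)|$ for a suboptimal action and $0$ otherwise. The bias terms telescope in expectation. Hence any feasible policy earns, per arm, $g+\lambda\theta$ minus its average loss.

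The loss per arm of the index policy at time $t$ is at most $\|\alpha(\lambda)\|_\infty\|z(m_t)\|_1=\|\alpha(\lambda)\|_\infty|x_t|$. Since $\alpha_{s^*}(\lambda)=0$, we have $\|\alpha(\lambda)\|_\infty\le\mathrm{sp}(\alpha(\lambda))\le2+2B$. Now (6) proves (b). ∎

## 5 Dense arms: failure is exponentially rare

### 5.1 The average reward criterion

**Theorem 4.** *In the dense model there are $c,C>0$, depending only on the law of $W$, such that the following hold for all large $S$.*

1. *The arm is $C$-regular with probability at least $1-e^{-cS}$.*
2. *If $W$ is exponential, the arm is non-indexable with probability at least $e^{-CS}$.*

The proof uses the following lemma, proved in Appendix A.

**Lemma 5.** *There is $K\ge1$ with the following property. For each $\delta>0$ there is $c>0$ such that, for large $S$, with probability at least $1-e^{-cS}$:*

- *(i) $\rho\le\delta$;*
- *(ii) $\|E^af\|_\infty\le\frac1{20}\|f\|_\infty+K\langle f\rangle$ for all $a$ and $f$;*
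- *(iii) $\|\Delta\chi_\mu\|_\infty\le\delta$ for all $\mu$.*

*Proof of Theorem 4.* **Part 1.** Work on the event of Lemma 5 and on $\mathcal R_u$, with $u=\sqrt\delta$. Let $\pi$ be BO at $\lambda$, and put
$$h_j=(E^\pi)^j\pi,\qquad \Gamma=\sum_{j\ge1}\max_a\|E^ah_j\|_\infty<\infty .$$
We have $\langle h_j\rangle\le\rho^j$ and $\sum_{j\ge1}\|h_j\|_\infty\le1+\Gamma$. Summing (ii) gives $\Gamma\le(1+\Gamma)/20+2K\delta$, so $\Gamma\le1/19+3K\delta$. By Lemma 2, (ii) and (iii),
$$\|\Delta\pi\|_\infty\le\delta+\tfrac1{10}+2K\big(\sqrt{6u}+2\delta/u\big).$$
For a small fixed $\delta$, we obtain
$$\kappa(\pi)\le\|\Delta\pi\|_\infty+2\Gamma\le\tfrac12,\qquad H(\pi)\le3+2\Gamma\le4.$$
Finally, (ii) gives $\|v\|_\infty\le1+\|v\|_\infty/20+4K/3$, so $B\le6K$. Theorem 3 applies.

**Part 2.** Let $\delta=10^{-3}$. Require the rewards of states $1,\dots,5$ to be within $\delta$ of the following values, and their rows to be within total variation distance $\delta$ of the following laws.

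| State | $(r^0,r^1)$ | Next state if passive | Next state if active |
|---|---|---|---|
| 1 | $(0,0)$ | 2 | 4 |
| 2 | $(0,1)$ | 3 | 3 |
| 3 | $(0,1)$ | uniform | uniform |
| 4 | $(1,0)$ | 5 | 5 |
| 5 | $(1,0)$ | uniform | uniform |

A total variation ball of radius $\delta$ contains a copy of the simplex scaled by $\delta$. So this event has probability at least $\delta^{10S}$.

Require also that all other rows be within distance $0.4$ of the uniform law. This independent event holds w.h.p. by Chernoff bounds, since $\frac12\mathbb E|W-1|=1/e<0.4$.

The arm is unichain because its entries are positive. Let $\sigma=\mathrm{sp}(v)$. From $v=T_\lambda v$ and $\bar v\in[0,1]$ we get
$$|v_3|,|v_5|\le1+\delta\sigma,\qquad |v_2|,|v_4|\le2+2\delta\sigma,\qquad |v_1|\le3+3\delta\sigma,$$
and $|v_s|\le1+0.4\sigma$ for $s>5$. Hence $\sigma\le6+0.8\sigma$, that is, $\sigma\le30$.

For $|\lambda|\le1/2$, the same equations give successively
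$$|v_5-v_3-\lambda|\le62\delta,\qquad |v_4-v_2-2\lambda|\le124\delta,\qquad |\alpha_1(\lambda)-\lambda|\le185\delta .$$
Thus $\alpha_1(-1/2)<0<\alpha_1(1/2)$, and the arm is not indexable. ∎

### 5.2 Extension to discounted arms

**Corollary 1.** *For large $S$, with probability at least $1-e^{-cS}$, a dense arm is indexable for all discount factors $\beta\in(0,1)$ simultaneously.*

*Proof.* Replace $E^a$ by $\beta E^a$ in $T_\lambda$. The fixed point $v$ is then the discounted value up to a constant, and the advantage is $\gamma-\lambda+\beta\Delta v$. Lemma 2 holds unchanged.

The proof that $\kappa(\pi)\le1/2$ used the optimality of $\pi$ only through that lemma, so it applies on the same event for every $\beta$. The slope (2) becomes $-1-\sum_j\beta^{j+1}\Delta_s(P^\pi)^j\pi\le-1/2$. ∎

## 6 Sparse arms: a sharp threshold

**Theorem 6.** *Fix $\varepsilon\in(0,1/2)$ and consider the sparse model with $d=d(S)$.*

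1. *If $d\ge(1+\varepsilon)\log_4S$, then w.h.p. the arm is $C$-regular, where $C$ depends only on $\varepsilon$.*
2. *If $\varepsilon\log_4S\le d\le(1-\varepsilon)\log_4S$, then w.h.p. the arm is unichain and non-indexable.*

The two parts are proved in Appendices B and C.

**Sketch of the proof.** Lemma 5(ii) fails for sparse arms, because $f$ may be concentrated on the successors of one state. We recover it for the vectors we need by showing that they depend weakly on any single row. As a result, $\kappa$ is governed by its first term, $\max_{s,\mu}|\Delta_s\chi_\mu|$.

This term equals $1$ when the reward gaps of the passive successors of some state all exceed those of its active successors. For one state, this has probability about $\binom{2d}{d}^{-1}=4^{-d+o(d)}$. Above the threshold, no state comes close to this configuration. Below it, many states reach it, and for some of them a second-order fluctuation makes the advantage cross zero upwards.

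## 7 Conclusion

Indexability and the global attractor property are both typical of large dense arms, and for the same reason: under an optimal policy, one activation has a total absolute effect smaller than one on future activations. For sparse arms this remains true down to $\log_4S$ successors, below which indexability is lost.

The results are asymptotic in $S$, and our constants are too crude to predict the frequencies observed for $S\le7$. They concern identical arms in discrete time. The exact exponent in Theorem 4, the range $d=o(\log S)$, and the banded arms of [5] remain open.

## Appendix A. Proof of Lemma 5: concentration of dense transition matrices

Fix an action and $\delta\le1/2$. Every exceptional event below has probability $e^{-\Omega(S)}$. By Chernoff bounds, all row sums of the weight matrix $\mathbf W$ lie in $[(1-\delta)S,(1+\delta)S]$.

**(i)** Split $\mathbf W=\mathbf W^-+\mathbf W^+$, where $\mathbf W^+$ keeps the entries larger than $b=S^{1/4}$. Each of its entries satisfies $\mathbb Ee^{\zeta W^+/2}\le1+O(e^{-\zeta b/2})$. By the exponential Markov inequality their sum, and hence $\|\mathbf W^+\|$, is at most $\delta S$ outside an exceptional event.

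Let $Y=\mathbf W^--\mathbb E\mathbf W^-$. For unit vectors $w,w'$, Hoeffding's inequality gives
$$\mathbb P(w^\top Yw'>\delta S/2)\le e^{-\delta^2S^{3/2}/2}.$$
A union bound over two $1/4$-nets of size at most $9^S$ yields $\|Y\|\le\delta S$. Also, $\|\mathbb E\mathbf W^--SJ\|=o(S)$.

Hence $\|\mathbf W/S-J\|\le3\delta$. Normalizing the rows gives $\|E^a\|\le4\delta/(1-\delta)\le8\delta$.

**(ii)** Choose $L$ with $\mathbb E[W\mathbf 1\{W>L\}]\le1/80$. By Chernoff bounds, the weights above $L$ sum to at most $S/40$ in each row. Then $P^a_s|f|\le\|f\|_\infty/20+2L\langle f\rangle$ for all $f$. Take $K=2L+1$.

**(iii)** Given the rewards, there are at most $S+1$ vectors $\chi_\mu$. Chernoff bounds give $|\sum_x(W^a_{sx}-1)\chi_\mu(x)|\le\delta S$ for all of them and all $s$. So $\|E^a\chi_\mu\|_\infty\le4\delta$.

Replacing $\delta$ by $\delta/16$ completes the proof. ∎

## Appendix B. Proof of Theorem 6(1): regularity above the threshold

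Lemmas 7–12 assume only $d\ge\varepsilon\log_4S$. Constants depend only on $\varepsilon$ unless stated otherwise. We put $\rho_0=(\log S)^{-2/5}$.

### B.1 Lemma 7: the operator norm

**Lemma 7.** *W.h.p., $\rho\le\rho_0$ and every state is drawn as a successor at most $d^2$ times.*

*Proof.* We use [16, Theorem 3.1]. An $S\times S$ matrix of independent centered Gaussians with variances $n_{sx}$ has expected norm at most a universal constant times
$$\max_s\Big(\sum_xn_{sx}\Big)^{1/2}+\max_x\Big(\sum_sn_{sx}\Big)^{1/2}+\Big(\max_{s,x}n_{sx}\cdot\log S\Big)^{1/2}.$$
The matrix $dP^a$ is a sum of $Sd$ independent matrices, each with a single entry equal to $1$, and its mean is $dJ$. By Gaussian symmetrization, $\mathbb E\|dE^a\|$ is at most a constant times the expectation of the displayed expression with $n_{sx}=dP^a_{sx}$.

The row sums equal $d$. For the other two terms, use $\mathbb E\max_iZ_i\le t^{-1}\log\sum_i\mathbb Ee^{tZ_i}$.

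- With $t=1$, the expected largest column sum is at most $\log S+2d$.
- With $t=\frac12\log S$, the expected largest entry is at most $4+2d/(\sqrt S\log S)$.

Thus $\mathbb E\rho=O(d^{-1/2})$. Markov's inequality gives both claims. ∎

From now on we work on this event. For $|\lambda|>S$, Lemma 1 shows that all $\alpha_s(\lambda)$ have the same strict sign, so these penalties contribute nothing to $\kappa$, $H$ or $B$.

Every other $\lambda$ is within $1/(2S)$ of a point $\mu$ of the grid
$$\Lambda=\{i/S:\ i\in\mathbb Z,\ |i|\le S^2\}.$$
For this $\mu$, Lemma 1 gives
$$\|\alpha(\lambda)-\alpha(\mu)\|_\infty\le S^{-1/2},\qquad\|v(\lambda)-v(\mu)\|_\infty\le S^{-1/2}.\tag{7}$$

### B.2 Lemmas 8 and 9: leaving one state out

Let $\mathcal M^{(s)}$ be the arm obtained by making both rows of state $s$ uniform. A superscript $(s)$ denotes a quantity computed in this arm. The operation zeroes row $s$ of each $E^a$, so $\rho^{(s)}\le\rho$. Moreover, $\mathcal M^{(s)}$ is independent of the successors of $s$. If $\rho^{(s)}>1/4$, we set the vectors built from it to zero.

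**Lemma 8.** *For each $\eta>0$ there is $K_\eta\ge1$ with the following property. Suppose that for each $s$ and $\mu\in\Lambda$ we specify $O(\log^2S)$ vectors $f$ that are functions of $\mathcal M^{(s)}$. Then w.h.p. all of them satisfy, for both actions,*
$$(P^a_s+J_s)|f|\le\eta\|f\|_\infty+K_\eta\langle f\rangle .$$

*Proof.* Condition on $f$. The set $\{|f|>L\langle f\rangle\}$ contains at most a fraction $L^{-2}$ of the states. The probability that it receives at least $\eta d$ of the $d$ successors is at most $2^dL^{-2\eta d}$, which is at most $S^{-4}$ for a large constant $L$. Take $K_\eta=L+1$ and a union bound. ∎

In the rest of this appendix, $K=K_{1/20}$.

**Lemma 9.** *W.h.p., uniformly in $s$ and $\mu\in\Lambda$, the quantities*
$$\|v(\mu)\|_\infty,\qquad \|v(\mu)-v^{(s)}(\mu)\|_2,\qquad\|\alpha(\mu)-\alpha^{(s)}(\mu)\|_2$$
*are $O(1)$.*

*Proof.* Fix $\mu$ and let $Y=\max_{s,a}|E^a_sv^{(s)}|$. The vector $T_\mu v^{(s)}-v^{(s)}$ is supported on $s$ and has norm at most $Y$. By Lemma 1, $\|v-v^{(s)}\|_2\le4Y/3$. Since $v^{(s)}_s\in[0,1]$, it follows that $\|v\|_\infty\le1+4Y/3$.

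Lemma 8, applied to the vectors $v^{(s)}$, now gives
$$Y\le\tfrac1{20}(1+8Y/3)+4K/3,$$
so $Y\le2K$. Finally, $\|\alpha-\alpha^{(s)}\|_2\le\rho\|v-v^{(s)}\|_2+2Y$. ∎

### B.3 Lemma 10: few states are nearly indifferent

**Lemma 10.** *For any transition matrices with $\rho\le1/4$, any $\mu$ and any $u>0$, we have, over the random rewards,*
$$\mathbb P\big(\#\{x:|\alpha_x(\mu)|\le u\}\ge17uS\big)\le2^{-17uS}.$$

*Proof.* Let $A$ be a set of $n=\lceil17uS\rceil$ states, and fix all rewards except $(r^1_x)_{x\in A}$. Changing these by a vector $w$ changes $v$ by at most $\frac43\|w\|_2$ in Euclidean norm, and hence $\Delta v$ by at most $\frac13\|w\|_2$. So $(\alpha_x)_{x\in A}$ changes by at least $\frac23\|w\|_2$.

The map $(r^1_x)_{x\in A}\mapsto(\alpha_x)_{x\in A}$ therefore has a $\frac32$-Lipschitz inverse. The preimage of $[-u,u]^A$ has volume at most $(3u)^n$. Summing over $A$ gives at most $(3euS/n)^n\le2^{-n}$. ∎

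### B.4 Lemma 11: decay at long times

**Lemma 11.** *Let $k_*=\lfloor\frac14\log_2S\rfloor$. W.h.p., every BO policy satisfies*
$$\mathrm{sp}\big((P^\pi)^{2k}\pi\big)=O(k^22^{-k/2})\qquad\text{for }1\le k\le k_*.$$

*Proof.* Let $\pi$ be BO at $\lambda$, take $\mu$ as in (7), and put $u=2^{-k}\ge S^{-1/4}$. We bound the first $k$ steps by a vector that depends weakly on each row. We then use the last $k$ steps to pass to the supremum norm.

**A stable envelope.** Let $[\,\cdot\,]$ denote clipping to $[0,1]$, and define
$$\phi=\Big[\frac12+\frac{\alpha(\mu)}{2u}\Big],\qquad\psi=\Big[2-\frac{|\alpha(\mu)|}u\Big],\qquad Q=P^\phi .$$
By (7), $|\pi-\phi|\le\psi$. Hence $|(P^\pi-Q)w|\le\psi$ for all $w\in[0,1]^S$. Let $c$ be the mean of $Q^k\phi$. The identity
$$(P^\pi)^k\pi-Q^k\phi=Q^k(\pi-\phi)+\sum_{i<k}Q^i(P^\pi-Q)(P^\pi)^{k-1-i}\pi$$
gives
$$|(P^\pi)^k\pi-c|\le f:=|Q^k\phi-c|+\sum_{i=0}^kQ^i\psi .\tag{8}$$
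The vector $f$ depends on $\mu$ and $k$ but not on $\pi$, and $\|f\|_\infty\le k+2$.

By Lemma 10 and a union bound, w.h.p. $\langle\psi\rangle\le\sqrt{34u}$ for all $\mu$ and $k$. Lemma 1 then gives
$$\langle f\rangle\le\rho^k+2(k+1)\sqrt{34u}.$$

By Lemma 9, $\|\phi-\phi^{(s)}\|_2$ and $\|\psi-\psi^{(s)}\|_2$ are $O(2^k)$. Also,
$$\|(Q-Q^{(s)})w\|_2\le\|\phi-\phi^{(s)}\|_2+1\quad\text{for }w\in[0,1]^S.$$
Telescoping as above and using $\|Q^i\|\le2$, each of the $k+2$ terms of $f$ changes by $O(k2^k)$ when $\mathcal M$ is replaced by $\mathcal M^{(s)}$. Since $2^k/\sqrt S\le2^{-k}$, we obtain
$$\|f-f^{(s)}\|_2=O(k^22^k),\qquad R:=\max\{\langle f\rangle,\max_s\langle f^{(s)}\rangle\}=O(k^22^{-k/2}).$$

**Passing to the supremum norm.** Let $f_0=f$ and $f_{i+1}=\max_aE^af_i$, and define $f_i^{(s)}$ likewise in $\mathcal M^{(s)}$. The iterated maps fix $0$ and are $\rho$-Lipschitz. So $\langle f_i\rangle$ and $\langle f^{(s)}_i\rangle$ are at most $\rho^iR$. Put
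$$D_i=\|f_i\|_\infty+\max_s\|f_i-f_i^{(s)}\|_2 .$$
Apply Lemma 8 to the vectors $f_i^{(s)}$, for $i<k\le k_*$. Since $\rho\le1/20$ for large $S$,
$$|f_{i+1}(s)|\le\max_a|E^a_sf_i^{(s)}|+\rho\|f_i-f_i^{(s)}\|_2\le D_i/10+KR .$$
The maps of $\mathcal M$ and $\mathcal M^{(s)}$ differ only in coordinate $s$, where the second one vanishes. Hence
$$\|f_{i+1}-f^{(s)}_{i+1}\|_2\le\rho D_i+|f_{i+1}(s)| .$$
Therefore $D_{i+1}\le D_i/4+2KR$, and
$$D_k\le4^{-k}D_0+3KR=O(k^22^{-k/2}).$$

Finally, $P^\pi f_i\le f_{i+1}+\bar f_i$. By induction,
$$(P^\pi)^kf\le f_k+\sum_{i<k}\bar f_i\le D_k+2R.$$
Applying $(P^\pi)^k$ to (8) proves the lemma. ∎

The span of $(P^\pi)^j\pi$ is nonincreasing in $j$. By Lemma 1, the spans for $j\ge2k_*$ sum to $O(S^{-1/2})$. So w.h.p., for every BO policy and each fixed $\ell\ge1$,
$$H(\pi)=O(1),\qquad\sum_{j\ge2\ell}\mathrm{sp}\big((P^\pi)^j\pi\big)=O\big(\ell^22^{-\ell/2}+S^{-1/2}\big).\tag{9}$$

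### B.5 Lemma 12: short times

Let $Z=\max_{s,\mu}|\Delta_s\chi_\mu|$.

**Lemma 12.** *Fix $\eta>0$. W.h.p., every BO policy satisfies $\|\Delta\pi\|_\infty\le Z+8\eta$, and $\|\Delta(P^\pi)^j\pi\|_\infty\le16\eta$ for all $j\ge1$.*

*Proof.* Take $\mu$ as in (7), put $u=\sqrt{\rho_0}$, and work on $\mathcal R_u$. Let
$$f=F_{\mu,u}+\max_a|E^a\chi_\mu|.$$
Then $0\le f^{(s)}\le3$. Lemma 2 gives $\langle f^{(s)}\rangle=o(1)$, and Lemma 9 gives $\|f-f^{(s)}\|_2=O(1/u)$. Since $\|P^a_s\|_2\le\rho+S^{-1/2}$, Lemma 8 yields, uniformly and for large $S$,
$$P^a_sf\le3\eta+K_\eta\,o(1)+O(\rho_0/u)\le4\eta .$$
By Lemma 2, $P^a|\pi-\chi_\mu|\le4\eta$, which proves the first claim.

It also gives $|P^\pi\pi-\bar\chi_\mu|\le4\eta+f$, and so $|P^aP^\pi\pi-\bar\chi_\mu|\le8\eta$ for both actions. Further averaging preserves this bound, which proves the second claim. ∎

### B.6 Main proof

Fix a state $s$, and sort its $2d$ successors by decreasing $\gamma$, breaking ties at random. Record $+1$ for each active successor and $-1$ for each passive one. By exchangeability, this sequence is uniform among the $\binom{2d}d$ possibilities. Each $d\Delta_s\chi_\mu$ is one of its partial sums.

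By the reflection principle [15], the number of sequences whose partial sums reach level $n\ge1$ is $\binom{2d}{d-n}$. So for $\delta\in(0,1)$,
$$\mathbb P(Z\ge1-\delta)\le2S\,\frac{\binom{2d}{\lfloor\delta d\rfloor}}{\binom{2d}d}\le2S(2d+1)\,4^{-d}(2e/\delta)^{\delta d}.$$
If $d\ge(1+\varepsilon)\log_4S$, this tends to zero for a small enough $\delta=\delta(\varepsilon)$.

Choose $\ell$ so that the tail in (9) is at most $\delta/4$ for large $S$. Then choose $\eta$ with $32\ell\eta\le\delta/4$. Since $|\Delta_sw|\le\mathrm{sp}(w)$, Lemma 12 gives w.h.p.
$$\kappa\le Z+32\ell\eta+\delta/4\le1-\delta/2 .$$
Moreover, $H=O(1)$ by (9), and $B=O(1)$ by Lemma 9 and (7). Theorem 3 completes the proof. ∎

## Appendix C. Proof of Theorem 6(2): non-indexability below the threshold

Here $d=\Theta(\log S)$, so $\rho_0=\Theta(d^{-2/5})$. By Lemmas 7 and 1, the arm is unichain w.h.p. Set
$$\omega=\lceil S/d\rceil/S\in\Lambda,\qquad\tau=d^{-2},\qquad n=\lceil S^{1-\varepsilon/2}\rceil .$$
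It suffices to find a state $s$ with $\alpha_s(-\omega)<0<\alpha_s(\omega)$.

Let $U=\{1,\dots,n\}$. Let $\mathcal M'$ be obtained from $\mathcal M$ by independently resampling the rewards and successors of the states in $U$. It has the same law as $\mathcal M$ and is independent of the original data of those states. Primes refer to $\mathcal M'$.

We use $\mathcal M'$ to predict the advantages of the states in $U$. We show that many predictions cross zero upwards, and that at least one of these is accurate.

### C.1 The bias of the resampled arm

Let $w_\pm$ be the translates of $v'(\pm\omega)$ that solve
$$w_\pm=\max\{r'^0+E'^0w_\pm,\ r'^1\mp\omega+E'^1w_\pm\},$$
and put $h=(w_--w_+)/(2\omega)$. A difference of two maxima is a convex combination of the differences of their arguments. Hence
$$h=\pi+E'^\pi h$$
for some policy $\pi$. At a state where one action is optimal at both penalties, we let $\pi$ take that action. In particular, $\langle h\rangle\le4/3$.

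Let $\chi=\mathbf 1\{\gamma'>0\}$. Then $\pi_x=\chi_x$ unless $|\gamma'_x|\le\omega+\max_\pm|\Delta'_xw_\pm|$. With $u=\rho_0^{2/3}$, the event $\mathcal R_u$ for $\mathcal M'$ and Markov's inequality show that w.h.p. there are at most
$$6uS+8\rho_0^2S/u^2=O(uS)$$
such exceptions. Consequently,
$$\langle h-\chi\rangle=O(\rho_0^{1/3}),\qquad\langle E'^\chi(h-\chi)\rangle=O(\rho_0^{4/3})=O(d^{-8/15}).$$

Put $\xi=2\sqrt d\,E'^\chi\chi$ and $b=\max(r'^0,r'^1)$. We also have $\langle w_--b\rangle\le\omega+2\rho_0$. By Markov's inequality, all but $o(S)$ states are *typical*, meaning that
$$\Big|h_x-\chi_x-\frac{\xi_x}{2\sqrt d}\Big|\le d^{-0.51},\qquad|w_-(x)-b_x|\le d^{-1/5}.\tag{10}$$

Given the rewards, the $\xi_x$ are independent copies of $2\sqrt d\,(\mathrm{Bin}(d,\bar\chi)/d-\bar\chi)$, and $\bar\chi\to1/2$ in probability. By the central limit theorem and Chebyshev's inequality, the empirical law of $(\chi_x,b_x,\xi_x)$ converges in probability to a product law. Its factors are a fair bit, the maximum of two uniform variables, and a standard Gaussian $G$.

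For a constant $L\ge1$, define
$$A_0=\{x\text{ typical}:\chi_x=1,\ \xi_x\in[-L,2L]\},\qquad A_1=\{x\text{ typical}:\chi_x=0,\ \xi_x\in[-2L,L]\}.$$
Let $p_L=\mathbb P(-L\le G\le2L)$ and $\nu=\mathbb E[G\mid-L\le G\le2L]>0$. The following limits hold in probability:

- $|A_0|/S$ and $|A_1|/S$ tend to $p_L/2$;
- the means of $\xi$ on $A_0$ and $A_1$ tend to $\nu$ and $-\nu$;
- the means of $b$ on both sets tend to $2/3$.

Put $q=(|A_0||A_1|/S^2)^d$. Since $4^{-d}\ge S^{-1+\varepsilon}$ and $p_L\to1$ as $L\to\infty$, we can fix $L$ so that w.h.p.
$$|A_0|,|A_1|\ge S/4,\qquad q\ge S^{-1+3\varepsilon/4}.$$
Below, conditional probabilities given $\mathcal M'$ are taken on a high-probability event where these bounds hold, and where the three limits hold with a deterministic $o(1)$ error.

### C.2 Many predicted crossings

For $s\in U$, define the predicted advantages $a_s^\pm=\gamma_s\mp\omega+\Delta_sw_\pm$. They satisfy
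$$a^+_s-a^-_s=2\omega\,(P^0_sh-P^1_sh-1).$$
Let $\mathcal H_s$ be the event that, for both actions $a$, all successors of $(s,a)$ lie in $A_a$. Given $\mathcal M'$, it has probability $q$.

Given also $\mathcal H_s$, the successors are independent and uniform on their sets. By Chebyshev's inequality and (10), with conditional probability at least $1/2$ for large $S$,
$$P^0_s\xi-P^1_s\xi\ge3\nu/2\qquad\text{and}\qquad|\Delta_sw_-|\le1/4 .$$
In that case (10) gives $P^0_sh-P^1_sh\ge1+\nu/(2\sqrt d)$, and so
$$a^+_s-a^-_s\ge\nu d^{-3/2}\ge3\tau.$$

The further condition $a_s^-\in[-2\tau,-\tau]$ asks the independent variable $\gamma_s$ to lie in an interval of length $\tau$ inside $[-1/2,1/2]$. This has probability at least $\tau/2$. Therefore the events
$$\mathcal G_s=\mathcal H_s\cap\{a_s^-\le-\tau,\ a_s^+\ge\tau\},\qquad s\in U,$$
have conditional probability at least $q\tau/4$. They are independent given $\mathcal M'$, and $nq\tau\ge S^{\varepsilon/4}d^{-2}\to\infty$. So w.h.p. at least $nq\tau/8$ of them occur.

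### C.3 One prediction is accurate

For $s\in U$, let $X_s$ be the set of states $x$ with at least one of the following properties:

- $s$ can be reached from $x$ in at most five steps in $\mathcal M$, including the case $x=s$;
- $|v_x^{(s)}(\mu)-v'_x(\mu)|>\tau/4$ for some $\mu\in\{-\omega,\omega\}$.

A shortest path to $s$ uses no transition out of $s$. So $X_s$ is determined by data independent of the successors of $s$.

By Lemma 7, at most $6d^{10}$ states have the first property. The operators $T_\mu$ and $T'_\mu$ differ only on $U$, so Lemmas 1 and 9 give
$$\|v-v'\|_2\le\tfrac43\sqrt n\,(1+\mathrm{sp}(v))=O(\sqrt n),\qquad\|v^{(s)}-v'\|_2=O(\sqrt n).$$
Hence $O(n/\tau^2)$ states have the second property. Thus w.h.p. $|X_s|\le S^{1-\varepsilon/4}$ for all $s\in U$.

Count the states $s\in U$ for which $\mathcal H_s$ holds, $|X_s|\le S^{1-\varepsilon/4}$, and some successor of $s$ lies in $X_s$. Given $\mathcal M'$, the expected count is at most
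$$nq\cdot2d\cdot\frac{S^{1-\varepsilon/4}}{S/4}=o(nq\tau).$$
By Markov's inequality, w.h.p. some $s\in U$ satisfies $\mathcal G_s$ and has no successor in $X_s$. Fix such an $s$ and $\mu=\pm\omega$. The definition of $X_s$ gives
$$|\Delta_s(v^{(s)}-v')|\le\tau/2 .\tag{11}$$

It remains to compare $v$ with $v^{(s)}$. Write
$$v-v^{(s)}=(T_\mu v-T_\mu v^{(s)})+(T_\mu v^{(s)}-v^{(s)})=E^\phi(v-v^{(s)})+c\,e_s ,$$
where $\phi$ is a policy, $e_s$ is the $s$-th basis vector, and $c=O(1)$ by Lemma 9. Thus
$$\Delta_s(v-v^{(s)})=c\sum_{j\ge0}\Delta_s(E^\phi)^je_s .$$
For $j\le5$, the term equals $\Delta_s(P^\phi)^je_s$, which is zero because no successor of $s$ can reach $s$ in $j$ steps. The remaining terms sum to $O(\rho^7)=O(d^{-14/5})=o(\tau)$.

Together with (11), this gives $|\alpha_s(\pm\omega)-a_s^\pm|<\tau$ for large $S$. Since $\mathcal G_s$ holds, $\alpha_s(-\omega)<0<\alpha_s(\omega)$, and the arm is not indexable. ∎
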